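# Maximal Subdifferentials from Sums of Cantor Bumps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A short, direct proof is given of a theorem of Borwein, Vanderwerff and Wang: if $k$ is a nonnegative, upper semicontinuous and quasi lower semicontinuous function on a Banach space $X$, then $k(x)B_{X^*}$ is the Clarke subdifferential of a locally Lipschitz function. The function is a sum of radial bumps, and no category argument or variational principle is used. Its approximate subdifferential is also $k(x)B_{X^*}$, with no separability or smoothness assumption on $X$. A separate short argument shows that such functions are residual, in the uniform metric, among those whose local Lipschitz constant is at most $k$.

**AMS subject classification:** Primary 49J52. Secondary 26A16, 54E52.

**Key words:** Lipschitz function, Clarke subdifferential, approximate subdifferential, local Lipschitz-constant function, fat Cantor set.

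## 1 Introduction

Let $X\ne\{0\}$ be a real Banach space. The generic nonexpansive function on $X$ has the dual unit ball $B_{X^*}$ as its Clarke subdifferential at every point [5, 2]. Borwein, Vanderwerff and Wang [4] allowed the radius of the ball to vary. Their main theorem [4, Theorem 5.4] is the following.

*If $k:X\to[0,\infty)$ is upper semicontinuous and quasi lower semicontinuous, then some locally Lipschitz $f$ satisfies $\partial_cf(x)=k(x)B_{X^*}$ for all $x\in X$.*

They obtained the same conclusion for the approximate subdifferential when $X$ is separable, and when $X$ has a Gâteaux smooth renorm and a weak\* separable dual ball [4, Theorems 4.5, 5.6].

The proof in [4] has three stages. The first is a generic intersection theorem for subdifferentials, which rests on Ekeland's principle and the sum rule. The second uses minimal cuscos to treat continuous $k$. The third approximates the lower envelope of $k$ from below.

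Our aim is to replace all three stages by one construction (Theorem 3.1). A radial function whose slope is carried by a fat Cantor set is locally constant on a dense open set. Smaller bumps can be placed in that set, and their slopes never add to the earlier ones. Repeating this and summing gives $f$. The same $f$ serves for the approximate subdifferential in every Banach space, so the three theorems just quoted follow together. The proof in [4] also yields a residual set of solutions. We recover this by an independent argument (Theorem 4.1).

The ingredients have precedents. On the line, the first example comes from a set that splits every interval in measure [10]. Such sets are classically built by placing fat Cantor sets in the gaps of earlier ones, and our construction is a radial form of that device. Daniilidis and Flores [7] apply it coordinatewise in $\ell^1_d$. Borwein and Sciffer [3] gave an explicit function for constant $k$. We know their paper only through [7], and claim no priority in that case.

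For the different problem of prescribing only the local Lipschitz constant, Backus and Ng [1] use successive maximal packings that avoid previously fixed segments. For that problem Wójcicki [11, Section 6] uses sums of disjoint cones and, separately, a radial fat Cantor function. What we add is a way of combining these ideas that handles variable $k$, all Banach spaces and both subdifferentials at once.

We now fix our terminology.

**Notation:** The open and closed balls with center $a$ and radius $r>0$ are $B_r(a)$ and $B_r[a]$. The unit sphere is $S_X$, and $\lambda$ is Lebesgue measure on $\mathbb R$. The local Lipschitz constant $\operatorname{Lip}_f(x)$ is the infimum of those $M\geq 0$ for which $f$ is $M$-Lipschitz near $x$.

**Semicontinuity:** A function $k$ is *quasi lower semicontinuous* (quasi lsc) if, whenever $t<k(x)$, each neighborhood of $x$ contains a nonempty open set on which $k>t$. The theorems of [4] are also phrased for *topologically robust usc* functions. These are the upper semicontinuous (usc) functions for which $k(x)$ is the upper limit of $k$ at $x$ along points of continuity. Such a function is quasi lsc, since a point of continuity at which $k>t$ has a neighborhood on which $k>t$.

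**Subdifferentials:** For locally Lipschitz $f$, put
$$f^0(x;v):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t},\qquad f^-(x;v):=\liminf_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}.$$
The Clarke subdifferential [6] is
$$\partial_cf(x):=\{x^*\in X^*:\langle x^*,v\rangle\le f^0(x;v)\text{ for all }v\in X\}.$$
For a subspace $L$, let $\partial^-_Lf(u):=\{x^*\in X^*:\langle x^*,v\rangle\le f^-(u;v)\text{ for all }v\in L\}$. Ioffe's approximate subdifferential [8, 9] is
$$\partial_af(x):=\bigcap_{L,\,U}\ \overline{\bigcup_{u\in U}\partial_L^-f(u)}^{\,w^*},$$
where $L$ runs over the finite-dimensional subspaces of $X$ and $U$ over the neighborhoods of $x$. On Gâteaux smoothable spaces this agrees with the limiting formula used in [4].

Section 2 reduces the problem to an inequality on small spheres. Section 3 contains the construction and completes the proof of the main theorem. Section 4 treats residuality.

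## 2 A criterion for maximal subdifferentials

In this section $k:X\to[0,\infty)$ is usc. Subdividing a segment shows that if $\operatorname{Lip}_g\le M$ on a convex set, then $g$ is $M$-Lipschitz on that set.

**Lemma 2.1.** *If a net of functions $g_i$ with $\operatorname{Lip}_{g_i}\le k$ converges pointwise to $f:X\to\mathbb R$, then $\operatorname{Lip}_f\le k$.*

**Proof.** If $M>k(x)$, then $k<M$ on a ball about $x$. Every $g_i$ is $M$-Lipschitz on this ball, and hence so is $f$. $\square$

**Lemma 2.2.** *Suppose that $\operatorname{Lip}_f\le k$ and that $f$ has the following property.*

(W) *Whenever $0<s<k(x)$, each neighborhood of $x$ contains a ball $B_r[a]$ such that*
$$f(a+rv)-f(a)\ge sr\quad\text{for all }v\in S_X.$$

*Then $\operatorname{Lip}_f(x)=k(x)$ and $\partial_cf(x)=\partial_af(x)=k(x)B_{X^*}$ for every $x\in X$.*

**Proof.** For $v\in S_X$ we have $|f^0(x;v)|\le\operatorname{Lip}_f(x)\le k(x)$, while (W) gives $f^0(x;v)\ge s$ whenever $0<s<k(x)$. Thus $f^0(x;v)=\operatorname{Lip}_f(x)=k(x)$, and so $\partial_cf(x)=k(x)B_{X^*}$.

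We turn to $\partial_a f$. Given $M>k(x)$ and $v\in S_X$, take $L=\mathbb Rv$ and an open $U\ni x$ on which $f$ is $M$-Lipschitz. This shows that $\langle x^*,v\rangle\le M$ for all $x^*\in\partial_af(x)$. Hence $\partial_af(x)\subseteq k(x)B_{X^*}$.

If $k(x)=0$, then $f^-(x;\cdot)=0$, so $0\in\partial_af(x)$. Otherwise let $\|x^*\|<s<k(x)$, fix $L$ and $U$, and take $B_r[a]\subseteq U$ as in (W). The function $f-x^*$ is larger at every boundary point of this ball than at $a$. Its minimum over the compact set $B_r[a]\cap(a+L)$ is therefore attained at some $u\in B_r(a)$, and then $x^*\in\partial_L^-f(u)$. Thus $x^*\in\partial_af(x)$. Since $\partial_af(x)$ is closed, it contains $k(x)B_{X^*}$. $\square$

## 3 Maximal subdifferentials in arbitrary Banach spaces

For each $n\ge1$, fix a closed nowhere dense set $C_n\subset[0,1]$ with $0,1\in C_n$ and $\lambda(C_n)>1-1/n$. To obtain one, delete from $[0,1]$ open subintervals of $(0,1)$ that cover the rationals in $(0,1)$ and have total length less than $1/n$.

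**Theorem 3.1.** *Let $X$ be a Banach space and let $k:X\to[0,\infty)$ be usc and quasi lsc. Then there is a bounded, locally Lipschitz $f:X\to\mathbb R$ such that $\operatorname{Lip}_f=k$ and*
$$\partial_cf(x)=\partial_af(x)=k(x)B_{X^*}\quad\text{for every }x\in X.$$

**Proof.** (a) *The construction.* For a closed ball $B$, write $c_B:=\inf_Bk$. Let $G_0:=X$. Given a dense open set $G_{n-1}$, use Zorn's lemma to choose a maximal disjoint family $\mathcal B_n$ of balls
$$B=B_r[a]\subseteq G_{n-1}\quad\text{with}\quad r(1+c_B)\le2^{-n}.$$
Since $c_B\le k(a)$, every nonempty open set contains such a ball. By maximality, the union of $\mathcal B_n$ is dense.

For $B=B_r[a]\in\mathcal B_n$, define
$$N_B:=\{x:\|x-a\|\in rC_n\},\qquad h_B(x):=-c_B\,\lambda\big(rC_n\cap[\,\|x-a\|,\infty)\big).$$
The bump $h_B$ is $c_B$-Lipschitz, vanishes outside $B$, is locally constant off $N_B$, and satisfies $|h_B|\le2^{-n}$. The set $N_B\subset B$ is closed and contains the center and the boundary of $B$. It is nowhere dense, because it contains no segment of a ray from $a$. Hence
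$$G_n:=\bigcup_{B\in\mathcal B_n}(B\setminus N_B)$$
is a dense open subset of $G_{n-1}$, and the induction continues.

Let $\mathcal B:=\bigcup_n\mathcal B_n$ and
$$f:=\sum_{B\in\mathcal B}h_B .$$
A point lies in at most one ball of each $\mathcal B_n$, so the sum converges absolutely and $|f|\le1$.

(b) *The sets $N_B$ are pairwise disjoint, and on $N_B$ every bump other than $h_B$ is constant.* Take distinct balls $B\in\mathcal B_n$ and $B'\in\mathcal B_m$ with $m\ge n$. Then $B'$ misses $N_B$: either $m=n$ and the balls are disjoint, or $B'\subseteq G_n$. Consequently $N_{B'}\cap N_B=\emptyset$, and $h_{B'}=0$ on $N_B$. Also $h_B$ is locally constant on the connected set $B'$, so it is constant on $B'\supseteq N_{B'}$.

(c) *We have $\operatorname{Lip}_f\le k$.* Let $g$ be a sum of finitely many distinct bumps, and let $x\in X$. By (b), all of these bumps are constant near $x$, except possibly one $h_B$ with $x\in N_B$. Thus $\operatorname{Lip}_g(x)=0$ or $\operatorname{Lip}_g(x)\le c_B\le k(x)$. Now apply Lemma 2.1 to the net of finite sums.

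(d) *The function $f$ satisfies* (W). Let $B=B_r[a]\in\mathcal B_n$ and $v\in S_X$. Both $a$ and $a+rv$ lie in $N_B$, so (b) gives
$$f(a+rv)-f(a)=h_B(a+rv)-h_B(a)=c_B\lambda(C_n)\,r. \tag{1}$$
Let $0<s<t<k(x)$ and let $U$ be a neighborhood of $x$. As $k$ is quasi lsc, $k>t$ on some nonempty open $V\subseteq U$. The balls of $\mathcal B_n$ have dense union and radii at most $2^{-n}$, so for all large $n$ one of them lies in $V$. For this ball $c_B\lambda(C_n)\ge t(1-1/n)$, which exceeds $s$ when $n$ is large. Hence (1) gives (W).

Lemma 2.2 now applies. $\square$

The proof does not use the completeness of $X$.

## 4 Residuality of maximal subdifferentials

Let $k:X\to[0,\infty)$ be usc and put $T(x):=k(x)B_{X^*}$. As in [2, 4], let $\mathcal X_T$ be the set of locally Lipschitz $f$ with $\partial_cf(x)\subseteq T(x)$ for all $x$. It carries the metric $\rho(f,g):=\min\{1,\sup_X|f-g|\}$.

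Lebourg's mean value theorem [6, Theorem 2.3.7] states that $f(y)-f(z)=\langle x^*,y-z\rangle$ for some $\xi\in[y,z]$ and $x^*\in\partial_cf(\xi)$. Since $k$ is usc, it follows that $\mathcal X_T=\{f:\operatorname{Lip}_f\le k\}$. This space is complete by Lemma 2.1.

The next proof adapts that of [4, Theorem 3.1], where cones are inserted at the points of a net and $k$ is assumed bounded and Lipschitz. Truncating each cone from both sides removes the need for any continuity of $k$.

**Theorem 4.1.** *Let $X$ be a Banach space and let $k:X\to[0,\infty)$ be usc and quasi lsc. Then*
$$\{f\in\mathcal X_T:\partial_cf(x)=\partial_af(x)=k(x)B_{X^*}\text{ for all }x\in X\}$$
*is residual in $(\mathcal X_T,\rho)$.*

**Proof.** Fix $n$ and write $D_a:=B_{1/n}[a]$ and $c_a:=\inf_{D_a}k$. Let
$$A_n:=\{a:\ \|a\|\le n,\ \ k\le n\text{ on }[0,a],\ \ 1/n\le k\le n\text{ on }D_a\},$$
and let $S_n$ be a maximal subset of $A_n$ whose points are at least $3/n$ apart. Let $O_n$ be the interior of the set of $f\in\mathcal X_T$ for which there is $r\in(0,1/n)$ with
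$$f(a+rv)-f(a)\ge(c_a-1/n)\,r\quad\text{for all }a\in S_n,\ v\in S_X. \tag{2}$$

(a) *$O_n$ is dense.* Given $f\in\mathcal X_T$ and $0<\varepsilon<1$, put $u:=f-\varepsilon\arctan f$. Then
$$\operatorname{Lip}_u\le\Big(1-\frac{\varepsilon}{1+f^2}\Big)k .$$
On the balls $D_a$ with $a\in S_n$ we have $|f|\le K:=|f(0)|+n^2+1$. So on these balls $\operatorname{Lip}_u\le k-\sigma$, where $\sigma:=\varepsilon/(n(1+K^2))$.

For $a\in S_n$, set
$$p_a(x):=u(a)+c_a\|x-a\|,\qquad w_a(x):=\sigma\max\{0,\,1/n-\|x-a\|\}.$$
Define
$$g:=\max\{u-w_a,\ \min\{p_a,\ u+w_a\}\}\quad\text{on }D_a,$$
and $g:=u$ outside these balls. The balls are at least $1/n$ apart, and the displayed expression equals $u$ wherever $w_a=0$. It therefore represents $g$ on a neighborhood of $D_a$. At each point of $D_a$, the functions $u\pm w_a$ and $p_a$ have local Lipschitz constant at most $k$. Near any point outside the balls, $g=u$. Hence $g\in\mathcal X_T$. Also $\rho(f,g)\le\varepsilon\pi/2+\sigma/n<3\varepsilon$.

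Choose $r\in(0,1/n)$ with $2nr\le\sigma(1/n-r)$. On $B_r[a]$ we have $|p_a-u|\le2nr\le w_a$, so $g=p_a$ there. Thus $g(a+rv)-g(a)=c_ar$ for all $a\in S_n$ and $v\in S_X$. Every function within $r/(2n)$ of $g$ then satisfies (2), and so $g\in O_n$.

(b) *Every $f\in\bigcap_nO_n$ satisfies* (W). Let $0<s<t<k(x)$ and let $U$ be a neighborhood of $x$. Choose a nonempty open $V\subseteq U$ on which $k>t$, and a point $z\in V$. Being usc, $k$ is bounded on $[0,z]$ and near $z$. Hence $z\in A_n$ for all large $n$, and then some $a\in S_n$ has $\|a-z\|<3/n$. For large $n$ we get $D_a\subseteq V$ and $c_a-1/n\ge t-1/n>s$, so (2) gives (W).

By Lemma 2.2, the set in the statement contains $\bigcap_nO_n$. $\square$

## References

[1] A. Backus and Ng Ze-An, Lipschitz maps with prescribed local Lipschitz constants, arXiv:2403.07702 (2024).

[2] J. M. Borwein, W. B. Moors and X. Wang, Generalized subdifferentials: a Baire categorical approach, *Trans. Amer. Math. Soc.* **353** (2001), 3875–3893.

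[3] J. M. Borwein and S. Sciffer, An explicit non-expansive function whose subdifferential is the entire dual ball, in *Nonlinear Analysis and Optimization II*, Contemp. Math. **514**, Amer. Math. Soc., 2010, 99–103.

[4] J. M. Borwein, J. Vanderwerff and X. Wang, Local Lipschitz-constant functions and maximal subdifferentials, *Set-Valued Anal.* **11** (2003), 37–67.

[5] J. M. Borwein and X. Wang, Lipschitz functions with maximal Clarke subdifferentials are generic, *Proc. Amer. Math. Soc.* **128** (2000), 3221–3229.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] A. Daniilidis and G. Flores, Linear structure of functions with maximal Clarke subdifferential, arXiv:1809.00684 (2018).

[8] A. D. Ioffe, Approximate subdifferentials and applications II, *Mathematika* **33** (1986), 111–128.

[9] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* **36** (1989), 1–38.

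[10] G. Lebourg, Generic differentiability of Lipschitzian functions, *Trans. Amer. Math. Soc.* **256** (1979), 125–144.

[11] Z. M. Wójcicki, On local Lipschitz one sets, arXiv:2604.19704 (2026).
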